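\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OF}{\mathsf{F}}
\newcommand{\OG}{\mathsf{G}}
\newcommand{\Vp}{V^*_{\mathrm{p}}}
\newcommand{\Vo}{V^*_{\mathrm{o}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Monotonicity Is Necessary and Sufficient for Running an Optimizer in Feedback with Interval Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

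\begin{document}
\maketitle

\begin{abstract}
In an interval Markov decision process (IMDP) with continuous actions, each Bellman update contains an optimization problem. Jafarpour and Coogan proposed to replace it by a few warm-started gradient steps, so that value iteration and the optimizer form a feedback loop. We determine which optimizers can be placed in this loop. Within a general class of convergent optimizers, the loop converges for every IMDP if and only if the optimizer is monotone: raising the successor values from one step to the next never lowers the value it attains. Thus projected gradient ascent converges exactly with one step per update. In contrast, for every positive heavy-ball or Nesterov momentum and every number of steps per update, there is an IMDP on which the values oscillate forever and the policy stays suboptimal. Such IMDPs exist at every discount factor $\gamma\ge0.95$ when the step size is small, and with arbitrarily narrow intervals when $\gamma$ is close to one. The adversary is essential: moderate momentum is harmless for ordinary MDPs and for the optimistic iteration.
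\end{abstract}

\section{Introduction}

\paragraph*{Motivation and Problem Statement}
An interval Markov decision process (IMDP) specifies each transition probability only up to an interval~\cite{GLD}. Its pessimistic value, the best return that can be guaranteed against an adversary who selects the probabilities, is computed by robust value iteration~\cite{GLD,Iyengar,NE}. With continuous actions, every update requires a numerical maximization at every state~\cite{DLML}. Jafarpour and Coogan~\cite{JC} regard this maximization as a feedback controller acting on a monotone and contracting system, and they replace it by $\ell$ warm-started projected gradient steps. Their error bound has a residual that decreases geometrically in $\ell$. The same architecture is known in predictive control as time-distributed optimization, where stability is obtained for large $\ell$ by a small-gain argument~\cite{LNK}.

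Once the optimizer is seen as a controller, it is natural to replace it by a faster one. This leads to our question: \emph{which optimizers can be put in feedback with interval value iteration?} One might expect that any convergent optimizer will do, at least if $\ell$ is large or if the optimizer is close to gradient ascent.

The existing results are sufficient conditions for particular methods. For ordinary MDPs, mirror descent interleaved with single Bellman updates~\cite{GSP} is shown to converge in~\cite{LLW}, with linear rates for regularized problems in~\cite{JL,CLSW}. Momentum in the policy update is studied in~\cite{CHLH,CP}, and momentum in the value update in~\cite{GG}. The negative results closest to ours concern other mechanisms. Policy iteration can cycle under an asynchronous update order~\cite{WB,BY}, and the heavy-ball method can cycle on a fixed objective when it is tuned aggressively~\cite{LRP,GTD}. Here the updates are synchronous, and the optimizer converges on every fixed objective that it meets.

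\paragraph*{Contributions}
Our first main result (Theorem~\ref{thm:iff}) treats the optimizer as an arbitrary dynamical system satisfying four qualitative assumptions. It shows that the loop converges for all IMDPs exactly when the optimizer has a one-step monotonicity property. The new direction is necessity. From a single violation of monotonicity, however small, we build an IMDP on which the iteration started from $v^0=0$ fails for every initial policy.

Our second main result (Theorem~\ref{thm:momentum}) shows that no positive momentum is safe, whatever the number of inner steps. Failure occurs with arbitrarily narrow intervals. It also occurs at the fixed discount factor $0.95$, however small the momentum. Theorem~\ref{thm:positive} gives the other side: the iteration of~\cite{JC} has no residual error, one comparison per update repairs momentum, and moderate momentum needs no repair in the absence of an adversary.

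\section{Notation and Preliminaries}

Vector inequalities are componentwise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. An \emph{action set} is a point or a compact convex set $A\subset\real^m$ with nonempty interior, and $\Proj_A$ is the Euclidean projection onto it. For $0<c\le L$, we write $\cF_{c,L}(A)$ for the $c$-strongly concave functions on $A$ with $L$-Lipschitz gradient. Thus $\cF_{c,c}(A)$ consists of the functions $-\frac c2\|a\|^2$ plus an affine term. Sets of functions carry the supremum norm.

An IMDP has a finite state set $S$, action sets $A_s$, probability bounds $\underline P\le\overline P$, reward bounds $\underline R\le\overline R$, and a discount factor $\gamma\in(0,1)$. Let $\Delta_{s,a}\neq\emptyset$ be the set of probability vectors $p$ with $\underline P(\cdot,s,a)\le p\le\overline P(\cdot,s,a)$. Following~\cite{JC}, for a policy $\pi$ we set
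\[
\underline\OF(v,\pi)(s)=\underline R(s,\pi(s))+\gamma\min_{p\in\Delta_{s,\pi(s)}}p^\top v
\]
and $\underline\OG(v)=\max_\pi\underline\OF(v,\pi)$. The optimistic operators $\overline\OF,\overline\OG$ use $\overline R$ and a maximum over $p$. The maps $\underline\OG$ and $\overline\OG$ are monotone $\gamma$-contractions in $\|\cdot\|_\infty$. Their fixed points are the pessimistic and optimistic values $\Vp$ and $\Vo$~\cite{GLD,JC}.

We call the data attached to one state a \emph{cell}. It consists of an action set $A$, a reward $r=\underline R(s,\cdot)$, and sets $\Delta_a=\Delta_{s,a}$ of distributions on finitely many successors. An \emph{input} $u$ assigns a number to each successor and defines the objective
\[
f_u(a)=r(a)+\min_{p\in\Delta_a}p^\top u .
\]
Note that $f_{u+\theta\one}=f_u+\theta$, and that $u\mapsto f_u$ is monotone and continuous. If $f^s$ denotes the objective of state $s$, then $\underline\OF(v,\pi)(s)=f^s_{\gamma v}(\pi(s))$. An action at $s$ is \emph{optimal} if it maximizes $f^s_{\gamma\Vp}$.

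\section{Optimizers as Feedback Controllers}

For each action set $A$, fix a class $\cF(A)$ of continuous functions that is closed under adding constants and contains $\cF_{c,c}(A)$, where $c>0$ is fixed. A cell is \emph{admissible} if $f_u\in\cF(A)$ for every $u$. An IMDP is admissible if all its cells are.

A \emph{controller} assigns to each $A$ a compact metric space $Z$ of internal states, a continuous update $\Phi:Z\times\cF(A)\to Z$, and a continuous output map $\Psi:Z\to A$. One application of $\Phi$ may comprise several steps of an optimization algorithm. The \emph{value-policy iteration} runs one copy of the controller at each state:
\begin{equation}\label{eq:loop}
\begin{aligned}
v^{k+1}&=\underline\OF(v^k,\pi^k),\qquad \pi^k(s)=\Psi(z_s^k),\\
z_s^{k+1}&=\Phi\big(z_s^k,f^s_{\gamma v^{k+1}}\big).
\end{aligned}
\end{equation}
To study one cell in open loop, we drive it by inputs $u(t)$ and record the attained value $y(t)$:
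\begin{equation}\label{eq:run}
z(t)=\Phi(z(t-1),f_{u(t)}),\quad y(t)=f_{u(t)}(\Psi(z(t))).
\end{equation}
In~\eqref{eq:loop} we have $u(k)=\gamma v^k$ and $y(k)=v^{k+1}(s)$ for $k\ge1$. Since $Z$ is compact, the result of a fixed number of steps of~\eqref{eq:run} is continuous in the inputs, uniformly in the starting state.

\begin{assumption}\label{ass}
The controller has these properties.
\begin{enumerate}
\item\label{a:shift} \emph{(Offset invariance):} $\Phi(z,f+\theta)=\Phi(z,f)$ for all $\theta\in\real$.
\item\label{a:conv} \emph{(Convergence on fixed objectives):} for each $f$, the iterates of $\Phi(\cdot,f)$ converge uniformly on $Z$ to a fixed point $z^*(f)$, and $\Psi(z^*(f))$ maximizes $f$.
\item\label{a:small} \emph{(Small simplices are easy):} for each $m$, on $A_\eta=\mathrm{conv}\{0,\eta e_1,\dots,\eta e_m\}$ the gap $\max f-f(\Psi(\Phi(z,f)))$ tends to $0$ as $\eta\to0$, uniformly in $z$ and in $f\in\cF_{c,c}(A_\eta)$.
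\item\label{a:lag} \emph{(Lag):} for some admissible cell and inputs $u,u'$, starting at $z^*(f_u)$ and applying $u'$ and then $u$ yields an action that does not maximize $f_u$.
\end{enumerate}
\end{assumption}

Property~\ref{a:shift} holds for any method that uses only gradients, and Section~\ref{sec:momentum} verifies~\ref{a:conv} and~\ref{a:small} for projected methods. Property~\ref{a:lag} says that a disturbance is not always forgotten in one step, as it would be under exact maximization.

A cell's controller is \emph{at rest} if its state is $z^*(f_u)$ for some input $u$. An \emph{experiment} is a run~\eqref{eq:run} of an admissible cell over $t\in\Z$ in which $u(t)$ equals a constant $u^\circ$ for all but finitely many $t$, and $z(t)=z^*(f_{u^\circ})$ for all sufficiently negative $t$. By~\ref{a:conv}, its output tends to $y^\circ=\max f_{u^\circ}$ as $|t|\to\infty$.

\begin{definition}[Monotonicity and failure]
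A controller is \emph{monotone} if, in every experiment,
\[
u(t)\ge u(t-1)\quad\Longrightarrow\quad y(t)\ge y(t-1).
\]
It \emph{fails} on an IMDP if, for $v^0=0$ and every $z^0$, the sequence $v^k$ in~\eqref{eq:loop} does not converge and, at some state $s$, the actions $\pi^k(s)$ eventually remain in a closed convex set containing no optimal action.
\end{definition}

In particular, failure cannot be cured by averaging the policies. The next proposition shows that a controller fails as soon as it can amplify the decrease of its input over every time lag, forward and backward.

\begin{proposition}[From amplification to failure]\label{prop:real}
Let Assumption~\ref{ass}\ref{a:shift}--\ref{a:small} hold. Let $\delta:\Z\setminus\{0\}\to(0,\bar\delta]$ equal $\bar\delta$ for large $|\tau|$, and let $\lambda>1$. Suppose a finite family of experiments is such that, for each $\tau\ne0$,
\begin{align}
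u(t)-u(t+\tau)&\le\delta(\tau)\one\label{eq:in}
\end{align}
for every experiment and every $t$, and
\begin{align}
y(t)-y(t+\tau)&\ge\lambda\delta(\tau)\label{eq:out}
\end{align}
for some experiment and some $t$. Fix $\gamma_1\in(\lambda^{-1/3},1)$ and $w\in(0,1]$. Then there is an integer $D\ge1$, equal to $1$ if $w=1$, such that for every $\gamma\in(0,1)$ with $\gamma^{D+1}\ge\gamma_1^2$:
\begin{enumerate}
\item the controller fails on an admissible IMDP with discount factor $\gamma$ and nonnegative rewards;
\item each cell of this IMDP either is a cell of the experiments, up to a constant reward, or has a reward in $\cF_{c,c}$ and affine probability bounds that differ by at most $w$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\eps=\frac18(\gamma_1\lambda-\gamma_1^{-2})\min\delta>0$.

\emph{Step 1: periodic experiments.} Choose $T$ such that, for $|t|\ge T$, we have $\delta(t)=\bar\delta$ and every experiment has $u(t)=u^\circ$ and $|y(t)-y^\circ|\le\eps$. By Assumption~\ref{ass}\ref{a:conv} and continuity, we can choose, in this order and for all experiments:
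\begin{itemize}
\item $T_1>T$ such that $T_1-T$ steps of input $u^\circ$ bring the output within $\eps$ of $y^\circ$ from any state;
\item a neighborhood $U$ of $z^*(f_{u^\circ})$ such that replacing $z(-T)$ by a point of $U$ changes $y$ by at most $\eps$ on $(-T,T_1]$;
\item $N>4T_1$ such that $N-2T$ steps of input $u^\circ$ map $Z$ into $U$.
\end{itemize}
Let $\langle t\rangle\in(-N/2,N/2]$ be the residue of $t$ modulo $N$. Put $\tilde u(t)=u(\langle t\rangle)$, and define $\tilde y$ and $\tilde\delta$ likewise. We record three facts, where $\tau\not\equiv0$.

(a) \emph{Always $\tilde u(t)-\tilde u(t+\tau)\le\tilde\delta(\tau)\one$.} If $|\langle\tau\rangle|\ge T$, this holds because each input coordinate has range at most $\bar\delta$. Otherwise, either both values equal $u^\circ$, or one residue lies in $(-T,T)$ and the two residues differ by exactly $\langle\tau\rangle$.

(b) \emph{For some experiment and some $t$, $\tilde y(t)-\tilde y(t+\tau)\ge\lambda\tilde\delta(\tau)-2\eps$.} Apply~\eqref{eq:out} to $\langle\tau\rangle$. Since $\lambda\delta>2\eps$, one of the two times lies in $(-T,T)$. The other, $t'$, either equals $\langle t'\rangle$ or satisfies $|t'|,|\langle t'\rangle|\ge T$. In both cases $|\tilde y(t')-y(t')|\le2\eps$.

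(c) \emph{There is $\eps_1\in(0,\eps]$ such that, if the input is within $\eps_1$ of $\tilde u$ at times $k-2N,\dots,k$, then the output at time $k$ is within $3\eps$ of $\tilde y(k)$, whatever the earlier state.} For the exact input $\tilde u$, the error is at most $\eps$ when $\langle k\rangle\in(-T,T_1]$, by the choice of $N$ and $U$. It is at most $2\eps$ otherwise, by the choice of $T_1$. Continuity gives $\eps_1$.

By~\eqref{eq:out}, some coordinate of some $\tilde u$ is nonconstant. Denote its extreme values by $\underline u<\overline u$, and decrease $\eps_1$ so that $3\eps_1<\overline u-\underline u$.

Take all $N$ time shifts of all the periodic experiments. Index these copies by $j$ and their input coordinates by $i$, and denote the resulting periodic signals by $\mathsf y_j$ and $\mathsf u_i$. For distinct $t,t'\in\Z/N\Z$, facts (a) and (b) provide a copy $j=j(t,t')$ such that, for all $i$,
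\begin{equation}\label{eq:pair}
\begin{aligned}
\mathsf u_i(t)-\mathsf u_i(t')&\le\tilde\delta(t'-t),\\
\mathsf y_j(t)-\mathsf y_j(t')&\ge\lambda\tilde\delta(t'-t)-2\eps .
\end{aligned}
\end{equation}

\emph{Step 2: three building blocks.} A \emph{gate} has options $0,\dots,m$, each with a successor $s_l$ and an offset $\theta_l$. Its action set is $A_\eta$. It takes option $l$ with probability $p_l(a)$, the $l$th barycentric coordinate of $a$, and its reward is $\sum_l\theta_lp_l(a)-\frac c2\|a\|^2$. Put $\omega_l=\theta_l+\gamma v^k(s_l)$. Given a tolerance $\eps'>0$, Assumption~\ref{ass}\ref{a:small} provides $\eta$ such that the gate $s$ satisfies, for all $k\ge1$,
\begin{equation}\label{eq:gate}
\max_l\omega_l-\eps'\le v^{k+1}(s)\le\sum_lp_l(\pi^k(s))\,\omega_l\le\max_l\omega_l .
\end{equation}

A \emph{selector} of depth $D$ over states $s_0,\dots,s_m$ treats these states as layer $0$ and adds $D$ layers of copies, each with one action and zero reward. A copy of $s_l$ moves to the preceding layer. The interval is $[1-w,1]$ for the copy of $s_l$ there and $[0,w]$ for each other copy. The output $s$ of the selector is the last copy of $s_0$. With $\underline v=\min_lv^k(s_l)$, induction over the layers gives
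\begin{equation}\label{eq:sel}
v^{k+D}(s)=\gamma^D\big[\underline v+(1-w)^D(v^k(s_0)-\underline v)\big].
\end{equation}

A \emph{tape} realizes any eventually constant sequence $\alpha_0=0,\alpha_1,\dots$. It is a deterministic path of single-action states with rewards $\gamma^{-n}(\alpha_{n+1}-\alpha_n)$, $n=0,1,\dots$, ending in an absorbing state with zero reward. From $v^0=0$, its first state has value $\alpha_k$ at time $k$.

\emph{Step 3: closing the loop.} Let $B=\gamma_1^{-2}\max_{i,t}|\mathsf u_i(t)|$ and $M=2B/\gamma_1$. Let $D\ge1$ be the least integer with $(1-w)^D(M+B+\eps)\le\eps_1/2$. Given $\gamma$ as in the statement, so that $\gamma\ge\gamma_1$, put
\[
\xi_i(k)=\gamma^{-(D+1)}\mathsf u_i(k+D+2),\qquad K=2N+D+2 .
\]
Then $|\xi_i|\le B$. The IMDP consists of the following parts.
\begin{itemize}
\item A state $j$ for each copy. It carries the cell of that copy, and its successors are the states $i$ of its input coordinates.
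\item A tape $o$ with $v^{k+1}(o)=M$ for $0\le k<K$ and $v^{k+1}(o)=0$ afterwards.
\item For each $i$, a tape $o_i$ with $v^{k+2}(o_i)=\xi_i(k)$ for $0\le k<K$ and $v^{k+2}(o_i)=M$ afterwards.
\item For each $i$ and $t'$, a gate $(i,t')$ with tolerance $\eps_1/2$ and options $t\in\Z/N\Z$. Option $t'$ leads to $o$ with offset $\xi_i(t')$. Option $t\ne t'$ leads to $j=j(t,t')$ with offset $\xi_i(t')-\gamma\mathsf y_j(t')-3\eps$.
\item For each $i$, a selector of depth $D$ over $s_0=o_i$ and the gates $(i,\cdot)$. Its output is the state $i$.
\end{itemize}
Let $m_i(k)$ be the minimum of $v^{k+2}$ over $o_i$ and the gates $(i,\cdot)$. We claim that, for all $i$ and $k\ge0$,
\begin{equation}\label{eq:claim}
\xi_i(k)-\eps_1/2\le m_i(k)\le\xi_i(k).
\end{equation}
By~\eqref{eq:sel} and the choice of $D$, the claim at $k$ implies
\begin{equation}\label{eq:track}
|\gamma v^{k+D+2}(i)-\mathsf u_i(k+D+2)|\le\eps_1 .
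\end{equation}
We use~\eqref{eq:gate} at time $k+1$. If $k<K$, each gate $(i,t')$ has $\omega_{t'}\ge-B+\gamma M\ge\xi_i(k)$, while $v^{k+2}(o_i)=\xi_i(k)$. This gives~\eqref{eq:claim}.

Let $k\ge K$, and assume the claim at all earlier times. Then~\eqref{eq:track} and (c) give $|v^{k+1}(j)-\mathsf y_j(k)|\le3\eps$ for all $j$. The gate with $t'\equiv k$ has $\omega_t\le\xi_i(t')=\omega_{t'}$ for all $t$, so its largest $\omega$ equals $\xi_i(k)$. In any other gate, the option $t\equiv k$ satisfies, by~\eqref{eq:pair},
\begin{align*}
\omega_t&\ge\xi_i(t')+\gamma\big(\mathsf y_j(t)-\mathsf y_j(t')\big)-6\eps\\
&\ge\xi_i(t')+\gamma_1\lambda\tilde\delta(t'-t)-8\eps\\
&\ge\xi_i(t')+\gamma_1^{-2}\tilde\delta(t'-t)\ \ge\ \xi_i(t).
\end{align*}
Since also $v^{k+2}(o_i)=M\ge\xi_i(k)$, the claim follows. By~\eqref{eq:track} and $2\eps_1<\overline u-\underline u$, the sequence $v^k$ does not converge, whatever $z^0$ is.

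\emph{Step 4: a wrong decision.} Consider the $N$ states $i$ that carry the shifts of the nonconstant coordinate. Add a selector over them, with output $b$ and large depth $D'$. At each time one of these shifts equals $\underline u$, so~\eqref{eq:sel} and~\eqref{eq:track} give
\[
\limsup_k v^k(b)\le\gamma^{D'-1}(\underline u+2\eps_1).
\]
On the other hand, $v^k\le\underline\OG^k(0)\to\Vp$. Hence $\gamma\Vp(i)\ge\overline u-\eps_1$ at each of these $N$ states, and $\Vp(b)\ge\gamma^{D'-1}(\overline u-\eps_1)$.

Pick $\theta$ strictly between the two bounds. Add a gate with two options: $b$ with offset $0$, and $o$ with offset $\gamma\theta$. Note that $\Vp(o)=0$. For small $\eta$, \eqref{eq:gate} shows that $\pi^k$ eventually chooses $b$ with probability at most $1/4$, whereas the optimal action does so with probability at least $3/4$.

Finally, add a common constant to all rewards to make them nonnegative. By Assumption~\ref{ass}\ref{a:shift}, this leaves $\pi^k$ unchanged and adds a convergent multiple of $\one$ to $v^k$.
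\end{proof}

We can now characterize the controllers that work.

\begin{theorem}[Convergence is equivalent to monotonicity]\label{thm:iff}
For a controller satisfying Assumption~\ref{ass}, the following are equivalent:
\begin{enumerate}
\item\label{t:mon} the controller is monotone;
\item\label{t:conv} for every admissible IMDP, every $v^0$, and every $z^0$ at rest, $v^k\to\Vp$ and $\pi^k$ converges to an optimal policy.
\end{enumerate}
If the controller is not monotone, then for every $\gamma$ sufficiently close to $1$ it fails on an admissible IMDP with discount factor $\gamma$ and nonnegative rewards.
\end{theorem}

\begin{proof}
Suppose~\ref{t:mon} holds, and put $d_k=\max_s(v^{k-1}(s)-v^k(s))^+$. Since $z^0_s$ is at rest, the inputs $\gamma v^1,\dots,\gamma v^{k-1},\gamma(v^k+d_k\one)$ form part of an experiment. The last input dominates the previous one, and by offset invariance it produces the action $\pi^k(s)$. Monotonicity gives $v^{k+1}+\gamma d_k\one\ge v^k$, that is,
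\begin{equation}\label{eq:dec}
d_{k+1}\le\gamma d_k\qquad(k\ge2).
\end{equation}
The sequence $v^k$ is bounded because the rewards are bounded and $\gamma<1$. So $v^k+\sum_{l\le k}d_l\one$ is bounded and nondecreasing, and $v^k$ has a limit $v^\infty$.

Fix $s$ and let $f=f^s_{\gamma v^\infty}$. For each $n$, the composition of the last $n$ updates at $s$ converges uniformly to $\Phi(\cdot,f)^n$ as $k\to\infty$. Assumption~\ref{ass}\ref{a:conv} therefore gives $z_s^k\to z^*(f)$. Passing to the limit in~\eqref{eq:loop} yields $v^\infty=\underline\OG(v^\infty)$, which proves~\ref{t:conv}.

Now suppose the controller is not monotone. We exhibit three experiments, each with a time $t_0$ and a finite or cofinite set $\mathcal T\subset\Z\setminus\{t_0\}$, such that for some $\eps_0>0$,
\begin{equation}\label{eq:seed}
u(t)\le u(t_0),\quad y(t)\ge y(t_0)+\eps_0\qquad(t\in\mathcal T).
\end{equation}
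The first is an experiment that violates monotonicity at $t_0$, with $\mathcal T=\{t_0-1\}$. For the other two, Assumption~\ref{ass}\ref{a:lag} gives an experiment with $u(t)=u^\circ$ for $t\ne-1$ and $y(0)<y^\circ$. In the second, take $t_0=0$ and let $\mathcal T$ contain all $t\le-2$ and all sufficiently large $t$. In the third, let $t_0$ be the last minimizer of $y$ on $t\ge0$, and let $\mathcal T$ contain all $t\le-2$ and all $t>t_0$. Both satisfy~\eqref{eq:seed} because $y(t)\to y^\circ$. The lags $t_0-t$, $t\in\mathcal T$, include $1$ in the first experiment, all $\tau\ge2$ in the second, and all $\tau\le-1$ in the third.

Choose $\bar\delta\ge2\max_t\|u(t)-u(t_0)\|_\infty$ for all three. Add $\vartheta(t)\one$ to the input, where $\vartheta(t_0)=0$, $\vartheta=\bar\delta$ on $\mathcal T$, and $\vartheta=\bar\delta/2$ elsewhere. The result is again an experiment, with the same actions and with output $y+\vartheta$. Its input stays between $u(t_0)$ and $u(t_0)+\bar\delta\one$. Its output on $\mathcal T$ exceeds that at $t_0$ by at least $\bar\delta+\eps_0$. So Proposition~\ref{prop:real} applies with $\delta\equiv\bar\delta$ and $\lambda=1+\eps_0/\bar\delta$. This proves the last assertion, and with it the implication from~\ref{t:conv} to~\ref{t:mon}.
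\end{proof}

\begin{remark}[Comparison with the literature]
The sufficiency proof adapts the monotonicity and shift arguments used for mirror descent on ordinary MDPs in~\cite{LLW}; see also~\cite{JL,CLSW}. We know of no earlier converse in dynamic programming. Proposition~\ref{prop:real} is in the spirit of converse small-gain theorems~\cite{DO}, which construct a destabilizing system from a signal that is amplified. The minimum of maxima in Step~3 is a dynamic version of McShane's extension formula~\cite{McShane} and of the minimax representation of monotone, additively homogeneous maps~\cite{Kol}. The additional difficulty here is that the maxima must be computed by the very controller that is being destabilized.
\end{remark}

\section{Momentum in Value-Policy Iterations}\label{sec:momentum}

We now take $\cF=\cF_{c,L}$. Fix $\beta>0$, $\mu\in[0,1)$, $\nu\in[0,1]$ and an integer $\ell\ge1$. The \emph{momentum controller} has state $(a,a^-)\in A\times A$ and output $a$. At each update it performs $\ell$ inner steps $(a,a^-)\mapsto(a^+,a)$, where
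\begin{equation}\label{eq:mom}
\begin{aligned}
\hat a&=\Proj_A\big(a+\nu(a-a^-)\big),\\
a^+&=\Proj_A\big(a+\mu(a-a^-)+\beta\nabla f(\hat a)\big).
\end{aligned}
\end{equation}
The case $\mu=\nu=0$ is the controller of~\cite{JC}. The case $\nu=0$ is the heavy-ball method, and $\nu=\mu$ is Nesterov's method with gradients evaluated inside $A$.

\begin{remark}[Admissibility]
A cell is $\cF_{c,L}$-admissible if, for instance, $r\in\cF_{c,L}$ and its bounds lie at constant distances from a kernel that is affine in $a$. We assume admissibility directly, because concave lower bounds and convex upper bounds do not imply it, contrary to the concavity statement in~\cite[Theorem~4.2]{JC}. On $A=[-1,1]$, the intervals $[\frac{1+a}4,1]$ and $[0,\frac{3+a}4]$ with $u=(1,0)$ give $f_u(a)=r(a)+\frac14(1+|a|)$. This is not concave for any differentiable $r$.
\end{remark}

\subsection{Convergent iterations}

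\begin{theorem}[Convergence guarantees]\label{thm:positive}
Suppose $2\mu+(1+\nu)^2\beta L<2$. Then the following hold, with \ref{p:gd}--\ref{p:opt} valid for every discount factor and every initial condition:
\begin{enumerate}
\item\label{p:ass} the momentum controller satisfies Assumption~\ref{ass}\ref{a:shift}--\ref{a:small};
\item\label{p:gd} if $\mu=\nu=0$, then $v^k\to\Vp$ on every admissible IMDP;
\item\label{p:safe} the same holds for general $\mu,\nu$ if $\pi^k(s)$ is taken to be the better of $\Psi(z^k_s)$ and $\pi^{k-1}(s)$ for the objective $f^s_{\gamma v^k}$;
\item\label{p:opt} if $\ell=1$ and $3\mu+(1+\nu)^2\beta L\le1$, then the optimistic version of~\eqref{eq:loop} satisfies $v^k\to\Vo$ whenever the optimistic objectives lie in $\cF_{c,L}$. In particular, \eqref{eq:loop} converges on every admissible ordinary MDP.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\sigma=a-a^-$ and $\sigma^+=a^+-a$, and let $a'\in A$. Concavity and smoothness give
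\[
f(a')-f(a^+)\le\nabla f(\hat a)^\top(a'-a^+)+\tfrac L2\|a^+-\hat a\|^2 .
\]
We have $\|a^+-\hat a\|\le\|\sigma^+\|+\nu\|\sigma\|$. Together with the optimality condition of the projection, this yields
\begin{multline}\label{eq:basic}
\beta\big(f(a')-f(a^+)\big)\le(\sigma^+-\mu\sigma)^\top(a'-a^+)\\
+\tfrac{\beta L}2(1+\nu)\big(\|\sigma^+\|^2+\nu\|\sigma\|^2\big).
\end{multline}

For part~\ref{p:ass}, uniform convergence in $\cF_{c,L}(A)$ implies uniform convergence of the gradients, so $\Phi$ is continuous. Offset invariance is clear. The right side of~\eqref{eq:basic} is $O(\operatorname{diam}(A)^2)$, which gives Assumption~\ref{ass}\ref{a:small}. Taking $a'=a$ shows that
\[
W=\beta(\max f-f(a))+\tfrac12\big(\mu+\beta L\nu(1+\nu)\big)\|\sigma\|^2
\]
decreases by at least $(1-\mu-\frac12(1+\nu)^2\beta L)\|\sigma^+\|^2$ in each inner step. Thus $\sigma\to0$, and~\eqref{eq:basic} at the maximizer of $f$ gives $W\to0$. By Dini's theorem this convergence is uniform in the initial state. Strong concavity now gives Assumption~\ref{ass}\ref{a:conv}.

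For parts~\ref{p:gd} and~\ref{p:safe}, we have
\[
v^{k+1}\ge\underline\OF(v^k,\pi^{k-1})\ge v^k-\gamma d_k\one .
\]
The first inequality follows from~\eqref{eq:basic} with $a'=a$ in part~\ref{p:gd}, and from the definition in part~\ref{p:safe}. So~\eqref{eq:dec} holds. As in Theorem~\ref{thm:iff}, $v^k$ converges, $\Psi(z^k_s)$ tends to a maximizer of the limiting objective, and the limit is a fixed point of $\underline\OG$.

For part~\ref{p:opt}, let the policy $\pi^*$ and the stochastic matrix $P^*$ attain the maxima in $\overline\OG(\Vo)$. Put $e^k=\Vo-v^k$ and $\rho^k=\overline\OF(v^k,\pi^*)-\overline\OF(v^k,\pi^k)$. Since $P^*$ is feasible for every $v^k$, and $v^k\le\overline\OG^k(v^0)$,
\begin{equation}\label{eq:regret}
e^{k+1}\le\gamma P^*e^k+\rho^k,\qquad e^k\ge-\gamma^k\|e^0\|_\infty\one .
\end{equation}
Fix $s$, and let $x_k=\pi^k(s)-\pi^*(s)$ and $\sigma_k=x_k-x_{k-1}$. With $a'=\pi^*(s)$, the first term on the right of~\eqref{eq:basic} equals
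\[
-\sigma_k^\top x_k+\mu\sigma_{k-1}^\top x_{k-1}+\mu\sigma_{k-1}^\top\sigma_k .
\]
Since $2\sigma_k^\top x_k=\|x_k\|^2-\|x_{k-1}\|^2+\|\sigma_k\|^2$, summation gives
\[
\beta\sum_{k=1}^n\rho^k(s)\le\frac{3\mu+(1+\nu)^2\beta L-1}2\sum_{k=1}^n\|\sigma_k\|^2+O(1).
\]
By~\eqref{eq:regret}, $(I-\gamma P^*)\sum_{k=1}^ne^k$ is then bounded above uniformly in $n$. So is $\sum_{k=1}^ne^k$, because $(I-\gamma P^*)^{-1}\ge0$. The negative parts of $e^k$ are summable, and hence $e^k\to0$.
\end{proof}

\begin{remark}[Comparison with the literature]
Part~\ref{p:gd} removes the residual error of~\cite[Theorem~4.5]{JC} on admissible IMDPs, already for $\ell=1$. The energy $W$ is standard for inertial methods~\cite{OCBP}, and the comparison in part~\ref{p:safe} is that of monotone FISTA~\cite{BT}. Part~\ref{p:opt} combines the usual summation along the optimal kernel~\cite{LLW,JL} with an inertial estimate. The constant $1/3$ also appears for inertial proximal methods in~\cite{AA}.
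\end{remark}

\subsection{Failure of every positive momentum}

The proof of Theorem~\ref{thm:positive}\ref{p:opt} uses one kernel $P^*$ at all times, whereas an adversary may switch kernels. The next theorem shows that this difference cannot be overcome.

\begin{theorem}[No momentum is safe]\label{thm:momentum}
Let $\mu\in(0,1)$, $\nu\in[0,1]$ and $\ell\ge1$.
\begin{enumerate}
\item\label{m:narrow} Suppose $c<L$ and $2\mu+(1+\nu)^2\beta c<2$. For every $w\in(0,1]$ and every $\gamma$ sufficiently close to $1$, the momentum controller fails on an $\cF_{c,L}$-admissible IMDP with discount factor $\gamma$ whose intervals have width at most $w$.
\item\label{m:fixed} There is $q_0=q_0(\mu,\nu,\ell)>0$ such that, if $\beta c\le q_0$, then for every $\gamma\in[0.95,1)$ the momentum controller fails on an $\cF_{c,c}$-admissible IMDP with discount factor $\gamma$.
\end{enumerate}
In both cases the rewards are nonnegative concave quadratics and the probability bounds are affine.
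\end{theorem}

\begin{proof}
All experiments use the following cell, with parameters $\chi,c'>0$. The action is $a=\sqrt{\beta/\chi}\,x$ with $x\in[0,1]$, and the reward is $-\frac{c'}2a^2$. Successor $1$ has probability $x$ and successor $0$ has probability $1-x$. With $g=u_1-u_0$ and $q=\beta c'$, the inner step and the output are
\begin{equation}\label{eq:scalar}
\begin{aligned}
x^+&=\Proj_{[0,1]}\big(x+\mu(x-x^-)+\chi g-q\hat x\big),\\
y&=u_0+gx-\tfrac q{2\chi}x^2 .
\end{aligned}
\end{equation}
While the projections are inactive, the deviations from rest obey
\[
x(t)-x^\circ=\chi\sum_{i\ge0}h_i\,\big(g(t-i)-g^\circ\big),
\]
where each $h_i$ is a polynomial in $q$. At $q=0$,
\begin{equation}\label{eq:h}
h_i=\sum_{l=1}^\ell\frac{1-\mu^{i\ell+l}}{1-\mu}=H-H'\mu^{i\ell},\qquad H>H'>0 .
\end{equation}

For part~\ref{m:narrow}, at $q=0$ we have $h_1>0$ and
\[
h_1h_3-h_2^2=-HH'\mu^\ell(1-\mu^\ell)^2\ne0 .
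\]
So we can choose $c'\in(c,L)$ such that neither polynomial vanishes and $2\mu+(1+\nu)^2\beta c'<2$. By Theorem~\ref{thm:positive}\ref{p:ass}, Assumption~\ref{ass}\ref{a:shift}--\ref{a:small} holds on $\cF_{c',c'}$. Take $\chi=1$ and $g^\circ=q/2$, so that $x^\circ=1/2$.

A small perturbation of $g(-1)$ gives $x(0)\ne x^\circ$, which is Assumption~\ref{ass}\ref{a:lag}. Next, perturb $g(-2)$ by $\eps h_1$ and $g(-1)$ by $-\eps h_2$, with $\eps>0$ small. Then $x(0)=x^\circ$, but $x(1)-x^\circ=\eps(h_1h_3-h_2^2)\ne0$. Thus $u(1)=u(0)$ and $y(1)<y(0)$, so the controller is not monotone. The proof of Theorem~\ref{thm:iff} now supplies experiments on this cell that satisfy~\eqref{eq:in} and~\eqref{eq:out}. The cell has intervals of width zero, so Proposition~\ref{prop:real} gives part~\ref{m:narrow}.

For part~\ref{m:fixed}, take $c'=c$. For a large integer $n$ and $j\ge0$, let
\[
\delta(j)=\min\big\{1,(\tfrac jn)^{1/2}\big\},\qquad
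\delta(-j)=\min\big\{1,(\tfrac j{2n})^{1/3}\big\}.
\]
Condition~\eqref{eq:in} says that, within $j$ steps, an input falls by at most $\delta(j)$ and rises by at most $\delta(-j)$. On short time scales, rises may thus be much larger than falls. Both bounds are concave in $j$, hence subadditive. A linear descent by at most $1$ over $n$ steps is always allowed.

We construct experiments satisfying~\eqref{eq:in} and~\eqref{eq:out} with $\lambda=1.17$. Since $0.95^3\cdot1.17>1$, Proposition~\ref{prop:real} with $\gamma_1=0.95$ and $w=1$ then completes the proof. All experiments have $g^\circ\le0$, so their rest state is $x=x^-=0$ for every $q>0$. We first compute their responses from this state with $q=0$.

\emph{Long falls.} Let $\tau_0\le\tau\le n$, where $\tau_0$ is large, and put $d=\delta(\tau)$. For $0\le t\le\tau$, set
\[
u_0(t)=-d\sqrt{t/\tau},\qquad u_1(t)=d\big(\sqrt{1-t/\tau}-\tfrac65\big).
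\]
Keep $u$ constant for $t\le0$, and set $u(\tau+j)=u(\tau)+\min\{d,\delta(-j)\}\one$ for $j\ge0$. These inputs satisfy~\eqref{eq:in}. We have $g=-d/5$ outside $[0,\tau]$ and $g(t)=d\phi(t/\tau)$ inside, where
\[
\phi(\alpha)=\sqrt\alpha+\sqrt{1-\alpha}-\tfrac65 .
\]
This function is at least $-1/5$ and has integral $2/15$. It is nonnegative exactly on an interval $[\alpha_0,1-\alpha_0]$, and $\alpha_0<1/16$ because $\phi(1/16)>0$.

Choose $\chi=8(1-\mu)/(\ell\tau d)$. Then the motion of $x$ does not depend on $n$. The action stays at $0$ until $g$ becomes nonnegative, and then it does not decrease while $g\ge0$. Without the upper constraint, its displacement during this phase would tend to $8\int\phi^+\ge16/15$ as $\tau\to\infty$. So, for large $\tau$, this phase ends with $x=1$.

Afterwards $-d/5\le g<0$, and by induction every inner increment lies in $[-\frac8{5\ell\tau},0]$. At most $\alpha_0\tau+1\le\tau/16$ updates remain until time $\tau$, so $x(\tau)\ge0.9$. Hence
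\begin{equation}\label{eq:fall}
y(t)=0\ \ (t\le0),\qquad y(\tau)=-d-\tfrac d5x(\tau)\le-1.18\,d .
\end{equation}
Without the lower constraint, the next $\tau-2$ updates would lower $x$ by at least $8/5-O(1/\tau)$. So $x=x^-=0$ from time $2\tau-1$ on. Fix $\tau_0$, depending only on $\mu$ and $\ell$, so that all of this holds for $\tau\ge\tau_0$.

By~\eqref{eq:fall}, these experiments cover the lags $\tau_0,\dots,n$, and the one with $\tau=n$ covers all larger lags. It also covers the lags $-j$ with $j\ge n$, since $y(n+j)=-1+\delta(-j)$ gives
\[
y(n+j)-y(n)\ge\delta(-j)+0.18\ge1.18\,\delta(-j).
\]

\emph{Rises.} Let $1\le j<n$. Take $u_0\equiv0$ and $u_1(t)=\delta(-2j)-\delta(t-2j)$ for $0\le t\le2j$. Let $u_1$ vanish for $t\le0$ and descend linearly to $0$ over the $n$ steps after $2j$. Then~\eqref{eq:in} holds. Choose $\chi$ so that the unconstrained response has $x(2j)=1$. The inner increments are nonnegative up to that time, so the constraint plays no role.

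On $[0,2j]$ the function $g=u_1$ is convex and increasing with $g(0)=0$. Hence $g(t+j)\ge2g(t)$ for $1\le t\le j$. The coefficients~\eqref{eq:h} increase with $i$, so
\[
1=\chi\sum_{t=1}^j\big[h_{2j-t}\,g(t)+h_{j-t}\,g(t+j)\big]\ge3x(j).
\]
The lag $-j$ is therefore covered:
\begin{align*}
y(2j)-y(j)&\ge g(2j)-\tfrac13g(j)\\
&=\tfrac13\big(2^{4/3}+1\big)\delta(-j)>1.173\,\delta(-j).
\end{align*}

\emph{Short falls.} Only the lags $1\le\tau<\tau_0$ remain, and it is here that momentum is essential. Let $\rho=\delta(-1)/2$. Both inputs start at $0$. At time $-1$, raise $u_1$ to $\rho$. At time $0$, raise $u_0$ to $(1+\eps)\rho$, where $\eps\in(0,1)$. Hold both until time $\tau_0$, and then lower them linearly to $0$ over $n$ steps. Again~\eqref{eq:in} holds.

We have $g(-1)=\rho$ and $g=-\eps\rho$ on $[0,\tau_0]$. Put $\chi=\chi_0/\rho$. Since $\mu>0$, we can choose $\eps$ so small that all unconstrained inner increments from time $-1$ to time $\tau_0$ are positive. We then choose $\chi_0$ so small that $x<1$ throughout. These choices, and the motion of $x$, do not depend on $n$. The action coasts against the gradient, so
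\[
y(0)-y(\tau)\ge\eps\rho\big(x(1)-x(0)\big)=Cn^{-1/3}
\]
with $C>0$ independent of $n$. Fix $n\ge\tau_0$ so large that this exceeds $1.18\sqrt{\tau_0/n}$.

\emph{Positive curvature.} We have finitely many experiments, and~\eqref{eq:out} holds strictly with $\lambda=1.17$. The inequalities used involve finitely many times, apart from the times $t\le0$ and $t\ge2n$ in the long fall with $\tau=n$. Those at finitely many times persist for small $q>0$, by continuity of~\eqref{eq:scalar}.

In that long fall, $x(t)=0$ for $t\le0$ and every $q$. For small $q$, the state at time $2n-1$ is close to $(0,0)$, and $g=-1/5$ from then on. So the next inner step projects $x$ to $0$, where it stays. The outputs at $t\le0$ and $t\ge2n$ are thus unchanged. Finally, Theorem~\ref{thm:positive}\ref{p:ass} applies to $\cF_{c,c}$ for small $q$. This determines $q_0$.
\end{proof}

\begin{example}[One percent of momentum]
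Let $c=1$, $L=2$, $\beta=1/4$, $\nu=0$ and $\ell=1$. With $\mu=0$, the value-policy iteration solves every admissible IMDP. With $\mu=0.01$, we have $3\mu+\beta L=0.53\le1$, so it still solves every admissible MDP at every discount factor. Yet it fails on an admissible IMDP whose intervals all have width at most $10^{-6}$.

The hypothesis of Theorem~\ref{thm:momentum}\ref{m:narrow} also covers Nesterov's tuning $\beta=1/L$, $\mu=\nu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, for every $\kappa=L/c>1$. Indeed, $(1+\nu)^2\beta c=(1-\mu)^2<2(1-\mu)$.
\end{example}

\section{Conclusions}

For optimizers satisfying Assumption~\ref{ass}, convergence in feedback with pessimistic value iteration on all IMDPs is equivalent to monotonicity. Gradient ascent is monotone. Momentum destroys this property, and no number of inner steps restores it, although comparing each new action with the previous one restores convergence. The counterexamples are large and depend on the parameters of the optimizer, and we have not optimized the constant $0.95$. The smallest discount factor at which arbitrarily small momentum can fail, and the number of states this requires, remain open.

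\end{document}
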